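# One-shot learning with arbitrarily dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the one-shot learning model of Dicker and Foster, in which an outcome and a $d$-dimensional context vector share a latent factor and only $n$ examples are observed. Their analysis needs spherical noise in the context. We allow any dependence among the noise coordinates, and assume only that each is sub-Gaussian with variance proxy $\tau^2$. The noise may therefore contain any number of competing factors, and principal component regression (PCR) fails, with or without bias correction. We show that if the loadings of the relevant factor are drawn from any non-Gaussian, sub-Gaussian law, then two examples still suffice: an explicit linear rule has error of order $d^{-1/2}$. We then find the order of the largest noise level that any method can tolerate, for $2\le n\le e^{c\sqrt{\log d}}$. It is $\tau^2\asymp n(n+\log d)$ for non-Gaussian loadings, and the square root of this for Gaussian loadings. PCR tolerates at most $\tau^2\asymp n$.

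## 1 Introduction

A learner who sees very few examples must rely on the context attached to each of them. Dicker and Foster [1] made this idea precise in a single-factor model. They proved that an expanded version of PCR is weakly consistent with $n=2$ as the number of contextual features $d$ grows. In their model, however, the factor to be learned is the only structure in the context, and everything else is white noise. Real context mostly varies for reasons unrelated to the outcome. They left multi-factor and non-normal models as open problems.

This article asks how far context can replace examples when nothing is assumed about the dependence structure of the irrelevant variation. We keep the signal of [1], draw its loadings from a law $F$, and constrain the noise only through the tails of its individual coordinates. The table gives the order of the per-feature noise-to-signal ratio $\tau^2$ at which prediction breaks down.

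| Prediction rules | Loadings | Critical $\tau^2$ |
|---|---|---|
| Coefficients in the span of the data | any $F$ | at most $n$ |
| All rules | Gaussian $F$ | $\sqrt{n(n+\log d)}$ |
| All rules | any non-Gaussian $F$ | $n(n+\log d)$ |

The last two rows have matching upper and lower bounds, and the upper bounds come from rules that are linear in the new context. With non-Gaussian loadings, context helps in two ways. A quasi-polynomial number of features cuts the required number of examples from $\tau^2$ to $\tau$. Once $\log d\gg\tau^2$, two examples are enough.

Work following [1] has analyzed PCR and interpolation in multi-factor models [2, 3], negative ridge penalties [4], inflated or shifted estimators [5, 6], and general spectral filters [7]. These estimators lie in the span of the observed contexts, so the first row of the table applies to them.

Our methods treat features as samples, which connects the problem to errors-in-variables regression and independent component analysis. In that literature, identification through non-Gaussianity goes back to Geary [8] and Reiersøl [9]. It extends to more sources than dimensions [10–12], although exponentially many samples may be needed [13]. Those results require all sources to be mutually independent. Deconvolution with an unknown noise law has been shown possible when the noise has independent components [14]. Here, a single component is independent of an otherwise unstructured remainder.

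Several of our tools have precedents. Lane and Bates [15] used complex zero sets for blind deconvolution. Stefanski [16] removed measurement error by passing to a complex argument, and Lewbel [17] built instruments from nonlinear functions of the data. Our main lower bound uses moment matching [18] and the Bargmann isometry [19].

## 2 Statistical setting

For $i=0,1,\dots,n$, let
$$y_i=h_i\theta+\xi_i\in\mathbb R,\qquad h_i\sim N(0,1),\quad \xi_i\sim N(0,\sigma^2),\tag{1}$$
$$\mathbf x_i=h_i\mathbf u+\boldsymbol\epsilon_i\in\mathbb R^d,\qquad \boldsymbol\epsilon_i\sim Q,\quad u_1,\dots,u_d\sim F.\tag{2}$$
All of the $h_i,\xi_i,\boldsymbol\epsilon_i,u_j$ are independent. Index $0$ denotes the new example. A prediction rule $\hat y$ is a function of $\mathbf y=(y_1,\dots,y_n)$ and $\mathbf x_0,\dots,\mathbf x_n$.

The law $F$ is fixed and sub-Gaussian, with mean $0$ and variance $1$. Thus $M(t)=Ee^{tu_1}$ is entire and $|M(t)|\le e^{C|t|^2}$. Near zero, $\log M(t)=\sum_{s\ge2}\kappa_st^s/s!$, where the cumulants satisfy $|\kappa_s|\le C^ss!$. Constants $c,C>0$ may depend on $F$ and may change between appearances.

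The noise law $Q$ is an unknown member of
$$\mathcal Q(\tau)=\big\{Q:\ E_Q\,e^{\lambda\epsilon_{ij}}\le e^{\lambda^2\tau^2/2}\ \text{ for all }\lambda\in\mathbb R,\ j\le d\big\}.$$
This class restricts only one-dimensional marginals. It contains $N(0,\Sigma)$ whenever $\max_j\Sigma_{jj}\le\tau^2$, as well as nonlinear factor models of any dimension. The noise in [1] is $N(0,\tau^2I)$, and there $\mathbf u$ is non-random. We make $\mathbf u$ random to prevent the noise from being tailored to it: if $Q=N(0,\mathbf u\mathbf u^T)$ were allowed, no sample size would help.

The one-shot regime of [1] has $\sigma\to0$. Except in Theorem 2, we work at its limit $\sigma=0$, set $\theta=1$, and treat $F$ and $\tau$ as known. The minimax risk is
$$R^*(n,d,\tau)=\inf_{\hat y}\sup_{Q\in\mathcal Q(\tau)}E(\hat y-y_0)^2 .$$
The rule $\hat y=0$ has risk $1$. We call $\hat y$ *weakly consistent* if $\hat y-y_0\to0$ in probability, uniformly over $\mathcal Q(\tau)$. If such a rule exists, truncating it at a slowly growing level shows that $R^*\to0$.

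We write $\operatorname{avg}$ for $d^{-1}\sum_{j=1}^d$ and $\mathrm i=\sqrt{-1}$. For complex vectors, $t\cdot x=\sum_lt_lx_l$ has no conjugation, while $\|t\|^2=\sum_l|t_l|^2$.

## 3 Principal component regression

PCR, bias-corrected PCR, ridge regression and minimum-norm interpolation all predict $\mathbf x_0^T\hat{\boldsymbol\beta}$ for some $\hat{\boldsymbol\beta}\in\operatorname{span}(\mathbf x_1,\dots,\mathbf x_n)$. Additional features do not protect such rules against dependent noise.

**Proposition 1.** *Suppose that $d\to\infty$ and $\tau^2=o(d)$. For every $F$, every rule of this form satisfies*
$$\sup_{Q\in\mathcal Q(\tau)}E(\hat y-y_0)^2\ge1-n/\tau^2-o(1).$$

All proofs are in the Supplementary Material.

## 4 Weak consistency with $n=2$

### 4.1 Heuristic analysis for $\pm1$ loadings

Regard the two training examples as the real and imaginary parts of one complex example, and put
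$$s_j=\frac{x_{1j}+\mathrm ix_{2j}}{y_1+\mathrm iy_2}=u_j+a_j,\qquad a_j=\frac{\epsilon_{1j}+\mathrm i\epsilon_{2j}}{y_1+\mathrm iy_2}.$$
The $s_j$ are poor regression coefficients, because $(a_j)$ may be strongly aligned with the new noise vector $\boldsymbol\epsilon_0$. But if $u_j=\pm1$, then
$$e^{\mathrm i\pi s_j/2}=\mathrm i\,u_j\,e^{\mathrm i\pi a_j/2}.$$
Exponentiation has made the error multiplicative. These new coefficients carry independent random signs, so they are nearly orthogonal to every vector that is independent of $\mathbf u$, including $\boldsymbol\epsilon_0$.

Their average product with $\mathbf u$ is $\mathrm i\operatorname{avg}e^{\mathrm i\pi a_j/2}$. The phase of $y_1+\mathrm iy_2$ is uniform, and Jensen's formula shows that this average is rarely small. The property of $F$ behind the argument is that $M(t)=\cosh t$ vanishes at $\mathrm i\pi/2$.

### 4.2 Weak consistency for general loadings

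If $F$ is non-Gaussian, then $M$ has a complex zero $t_*$ (Lemma E1). Let $q$ be its multiplicity, and set $\varphi(s)=s^{q-1}e^{t_*s}$. For $n\ge2$, define
$$s_j=\frac{\sum_{l\le n/2}(y_{2l-1}-\mathrm iy_{2l})(x_{2l-1,j}+\mathrm ix_{2l,j})}{\sum_{l\le n/2}(y_{2l-1}^2+y_{2l}^2)},\qquad \hat y_{zero}=\operatorname{Re}\frac{\sum_j\varphi(s_j)x_{0j}}{\sum_j\varphi(s_j)s_j}.\tag{3}$$
Here and below, a rule is set to $0$ where its formula is undefined. The rule (3) takes $O(nd)$ operations.

**Theorem 1.** *Let $F$ be non-Gaussian and let $\delta>0$. There is a constant $C=C(F,\delta)$ such that, for all $n\ge2$, all $d$ and $\tau$, and all $Q\in\mathcal Q(\tau)$,*
$$P\left\{|\hat y_{zero}-y_0|\wedge1\le \frac{C(1+\tau)e^{C\tau^2/n}}{\sqrt d}\right\}\ge1-\delta .$$

For $n=2$ and fixed $\tau$, the error is $O_P(d^{-1/2})$. An oracle who knows $\mathbf u$ and faces only white noise has the same rate.

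Weak consistency does not require knowledge of $F$, $\theta$ or $\tau$. Take $n=2$, and for $t\in\mathbb C^3$ let $\hat m(t)=\operatorname{avg}\exp\{t\cdot(x_{0j},x_{1j},x_{2j})\}$. For $(\zeta,v)\in\mathbb C\times\mathbb R$, put $\mathbf c=(v,y_1,y_2)$ and
$$D(\zeta,v)=\big\{\zeta\mathbf c/\|\mathbf c\|^2+t:\ t\in\mathbb C^3,\ t\cdot\mathbf c=0,\ \|t\|\le1\big\}.$$
This is a piece of the plane $\{t:t\cdot\mathbf c=\zeta\}$. Given $\eta>0$, let $(\hat\zeta,\hat y_{ad})$ be a measurable minimizer of the continuous, coercive criterion
$$\max_{t\in D(\zeta,v)}|\hat m(t)|+\eta(|\zeta|+|v|).\tag{4}$$

**Theorem 2.** *Fix a non-Gaussian $F$, $\theta\ne0$ and $\tau$, and let $n=2$. If $d\to\infty$, $\eta\to0$ and $\sigma+d^{-1/2}=O(\eta)$, then $\hat y_{ad}$ is weakly consistent.*

## 5 Minimax risk and the critical noise level

The following is our main result. Define
$$\tau_*^2=\begin{cases}n(n+\log d)&\text{if $F$ is non-Gaussian},\\[2pt] \sqrt{n(n+\log d)}&\text{if $F$ is Gaussian}.\end{cases}$$

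**Theorem 3.** *There is a constant $C$ such that the following hold along any sequence with $d\to\infty$, $n\ge2$ and $\log d\ge C(\log n)^2$.*

(a) *If $\tau/\tau_*\to0$, then $R^*(n,d,\tau)\to0$.*

(b) *If $\tau/\tau_*\to\infty$, then $R^*(n,d,\tau)\to1$. This remains true if $Q$ is restricted to Gaussian laws, and it does not need the condition $\log d\ge C(\log n)^2$.*

Dicker and Foster suggested measuring difficulty by *feature complexity*, the number of features needed to reach a given risk. For fixed $n\ge2$ and large $\tau$, Theorem 3 says that its logarithm has order $\tau^2$ for non-Gaussian $F$ and $\tau^4$ for Gaussian $F$.

Theorem 1 accounts for the term $n\log d$ in $\tau_*^2$. The term $n^2$ needs a second rule, which lifts each feature to a tensor and then *discards* the leading principal components of the lifted noise.

Choose an integer $r\ge1$ and $r$ disjoint groups of $m=\lfloor n/r\rfloor$ training examples. For $x\in\mathbb R^n$ and $S\subseteq[r]=\{1,\dots,r\}$, let $x^S$ be the tensor product of the restrictions of $x$ to the groups in $S$. Tensor factors are always arranged in group order. Write $N=m^r$, $x^\otimes=x^{[r]}\in\mathbb R^N$ and $Y=\mathbf y^\otimes$.

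Let $X_j=(x_{1j},\dots,x_{nj})$ and $e_j=(\epsilon_{1j},\dots,\epsilon_{nj})$, so that $X_j=e_j+u_j\mathbf y$. Define
$$f_S=\operatorname{avg}e_j^S,\qquad\Gamma_1=\operatorname{avg}e_j^\otimes(e_j^\otimes)^T,\qquad\Gamma_2=\sum_{S\ne\emptyset}f_Sf_S^T\otimes I_{S^c},$$
$$A=(I+\lambda_1\Gamma_1+\lambda_2\Gamma_2)^{-1},\qquad\lambda_1=\frac{\Delta}{\tau^{2r}},\quad\lambda_2=n^{4r},\quad\Delta=\frac{\tau^{r+1}}{|\kappa_{r+1}|N}.$$

These quantities involve the unobserved noise, but they can be estimated. For a polynomial $P$ on $\mathbb R^n$, let $P^\sharp=M(\mathbf y\cdot\nabla)^{-1}P$, interpreted through the power series of $1/M$. Integrating $P^\sharp(X_j)$ over $u_j$ gives exactly $P(e_j)$. We therefore replace each entry $\operatorname{avg}P(e_j)$ of $f_S$ and $\Gamma_1$ by $\operatorname{avg}P^\sharp(X_j)$, and call the resulting version of $A$ by the name $\hat A$. Applying $\sharp$ entrywise to $x\mapsto x^\otimes$, set
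$$\hat g=\operatorname{avg}x_{0j}(X_j^\otimes)^\sharp,\qquad\hat y_{r}=\frac{Y^T\hat A\hat g}{\kappa_{r+1}N}.\tag{5}$$

**Theorem 4.** *There is a constant $C_0$ with the following property. Suppose that $n\to\infty$, $r^2=o(n)$, $1\le\tau\le n$ and $d\ge n^{C_0r}$, and that $|\kappa_{r+1}|$ is bounded away from zero. If $\Delta\to0$, then $\hat y_r$ is weakly consistent.*

For fixed $r$, the condition is $\tau^2=o(n^{2r/(r+1)})$. Taking $r=1$ reaches the barrier of Proposition 1. A non-Gaussian $F$ has infinitely many nonzero cumulants, so any noise level $\tau^2\le n^{2-\varepsilon}$ can be handled with polynomially many features and in polynomial time. Taking $r\approx\log n$ reaches $\tau^2=cn^2$.

## 6 A least favorable noise distribution

The lower bound rests on a random distribution that conceals the addition of an independent component in any prescribed direction. For $\zeta\in\mathbb R^K$, let $F_\zeta$ denote the law of $u_1\zeta$.

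**Proposition 2.** *Suppose that $K\to\infty$, $K\ge4\log d$ and $\eta\sqrt K\to0$. There is a random probability measure $\nu$ on $\{b\in\mathbb R^K:\|b\|\le3\sqrt K\}$ such that*
$$\sup_{\|\zeta\|\le\eta}\big\|E(\nu*F_\zeta)^{\otimes d}-E\,\nu^{\otimes d}\big\|_{TV}\to0 .$$

Convolution adds cumulants. We give $\nu$ Gaussian random cumulant tensors of orders $2,\dots,K$, up to a negligible error. Convolution with $F_\zeta$ then acts as a small translation of a Gaussian vector. The main work is to show that these tensors can be realized by a positive measure. Drawing the loadings of $K\asymp n+\log d$ nuisance factors from $\nu$ makes the whole context asymptotically independent of the outcomes.

## 7 Discussion

Learning from two examples does not depend on white noise, or on there being fewer factors than examples. It survives arbitrary dependence in the noise, provided the learner uses the distribution of the loadings and not just the geometry of the data. Theorem 3 gives the limit of this effect up to constant factors.

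Some questions are left open. Theorem 3 takes $F$ as known and the outcomes as noiseless, and we have relaxed these assumptions only for fixed $\tau$. We have not found the constant at the threshold. When $d$ is a fixed power of $n$, our upper and lower bounds do not match, and the critical exponent is unknown.

## References

[1] L. H. Dicker and D. P. Foster. One-shot learning and big data with $n=2$. *NIPS*, 2013.

[2] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction in latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.

[3] F. Bunea, S. Strimas-Mackey and M. Wegkamp. Interpolating predictors in high-dimensional factor regression. arXiv:2002.02525.

[4] A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[5] J. Freeman. Shrinkage to infinity: Reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206.

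[6] P. Zhao. De-floored principal component regression: When rank selection alone is insufficient for prediction. arXiv:2607.16638.

[7] J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[8] R. C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. A*, 1942.

[9] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

[10] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.

[11] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

[12] A. Nath and M. Yuan. Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772.

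[13] J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures. arXiv:1311.2891.

[14] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.

[15] R. G. Lane and R. H. T. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A*, 1987.

[16] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[17] A. Lewbel. Constructing instruments for regressions with measurement error when no additional data are available. *Econometrica*, 1997.

[18] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[19] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

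[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Supplementary material

We use three standard facts, all of which can be found in [20].

- **(F1)** A real $\gamma$-Lipschitz function of $G\sim N(0,I_K)$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2\gamma^2)}$. In particular, $P(\|G\|>3\sqrt K)\le e^{-2K}$.
- **(F2)** For $k\le K$, the least singular value of a $k\times K$ standard Gaussian matrix is at least $\sqrt K-\sqrt k-s$, with probability at least $1-2e^{-s^2/2}$.
- **(F3)** Let $U$ be $d\times k$ with independent, centered, unit-variance, uniformly sub-Gaussian entries. If $k=o(d)$, then $\|U^TU/d-I\|\to0$ in probability.

## Appendix A: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The rule ignores the last example when $n$ is odd, so we may assume that $n$ is even. We have $s_j=u_j+a_j$, where $a_j$ is given by the formula for $s_j$ with $\epsilon$ in place of $x$. The $a_j$ are independent of $\mathbf u$. For each $a\in\mathbb C$,
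$$E\varphi(u_1+a)=\partial_t^{q-1}\{M(t)e^{ta}\}\big|_{t_*}=0,$$
$$E(u_1+a)\varphi(u_1+a)=\partial_t^{q}\{M(t)e^{ta}\}\big|_{t_*}=M^{(q)}(t_*)e^{t_*a}.$$
Now $\hat y_{zero}-y_0=\operatorname{Re}[J_1/\{M^{(q)}(t_*)f+J_2\}]$, where
$$f=\operatorname{avg}e^{t_*a_j},\quad J_1=\operatorname{avg}\varphi(s_j)(\epsilon_{0j}-h_0a_j),\quad J_2=\operatorname{avg}\varphi(s_j)s_j-M^{(q)}(t_*)f .$$
Given everything except $\mathbf u$, both $J_1$ and $J_2$ are averages of independent centered terms.

Condition on $\|\mathbf y\|$, and put $b=\tau^2/\|\mathbf y\|^2$. For $t\in\mathbb C$, the variable $\operatorname{Re}(ta_j)$ is a linear combination of the independent variables $\epsilon_{1j},\dots,\epsilon_{nj}$. Its coefficient vector has norm $|t|/\|\mathbf y\|$, so $E|e^{ta_j}|\le e^{|t|^2b/2}$. Since $|\varphi(s)|(1+|s|)\le Ce^{C|s|}$, it follows that
$$E|J_1|^2+E|J_2|^2\le C(1+\tau^2)e^{Cb}/d.\tag{6}$$

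Next we bound $|f|$ from below. Multiplying every $y_{2l-1}+\mathrm iy_{2l}$ by $e^{-\mathrm i\omega}$ preserves the conditional law of $\mathbf y$ and multiplies every $a_j$ by $e^{\mathrm i\omega}$. The entire function $\lambda\mapsto\operatorname{avg}e^{\lambda t_*a_j}$ equals $1$ at zero. By Jensen's formula, the logarithm of its modulus has nonnegative mean on the unit circle. Hence
$$E\log^-|f|\le E\log^+|f|\le\log(1+E|f|)\le C(1+b).\tag{7}$$

With probability at least $1-\delta/2$, we have $b\le C(\delta)\tau^2/n$. Applying Markov's inequality to (6) and (7), we find that with probability at least $1-\delta$,
$$|J_1|+|J_2|\le C(1+\tau)e^{C\tau^2/n}d^{-1/2},\qquad|M^{(q)}(t_*)f|\ge e^{-C(1+\tau^2/n)},$$
where $C=C(F,\delta)$. If the first bound is at most half of the second, the theorem follows by division. Otherwise, the bound in the theorem exceeds $1$ once its constant is enlarged. $\square$

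*Proof of Theorem 2.* Take any sequence $Q_d\in\mathcal Q(\tau)$. Let $z=(h_0,h_1,h_2)$ and $f_d(t)=\operatorname{avg}\exp\{t\cdot(\epsilon_{0j},\epsilon_{1j},\epsilon_{2j})\}$. For every $R$, the quantity $E\sup_{\|t\|\le R}|f_d(t)|$ is bounded in $d$. By Montel's theorem, $(f_d)$ is tight in the space of entire functions with the topology of locally uniform convergence.

Given $z$ and the noise, $\hat m(t)-M(t\cdot z)f_d(t)$ is an average of independent centered terms. Its second moment given $z$ is $O(1/d)$, locally uniformly in $(t,z)$. Cauchy's integral formula then gives, for every $R$,
$$\sup_{\|t\|\le R}|\hat m(t)-M(t\cdot z)f_d(t)|=O_P(d^{-1/2}).\tag{8}$$
On $D(\theta t_*,\theta h_0)$ we have $t\cdot z=t_*+O_P(\sigma)$. Thus the criterion (4) is $O_P(\eta)$ at $(\theta t_*,\theta h_0)$. It follows that $(\hat\zeta,\hat y_{ad})$ is tight, and that the maximum of $|\hat m|$ over $D(\hat\zeta,\hat y_{ad})$ tends to zero in probability.

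Let $(f,z,\zeta,v)$ be any subsequential weak limit of $(f_d,z,\hat\zeta,\hat y_{ad})$. Then $f$ is independent of $z$, and $f(0)=1$. By (8) and continuity, $M(t\cdot z)f(t)$ vanishes on a relatively open subset of the plane
$$H=\{t:\ t\cdot(v,\theta h_1,\theta h_2)=\zeta\}.$$
By the identity theorem, one of the two factors vanishes on all of $H$.

The zero set of a nonzero entire function has locally finitely many irreducible components. So $f$ vanishes on at most countably many planes. The direction of $(h_1,h_2)$ is uniform and independent of $f$. Almost surely, then, none of these planes has a normal vector whose last two coordinates form a nonzero multiple of $(h_1,h_2)$.

Hence $M(t\cdot z)=0$ on $H$. A nonconstant affine function takes the value $0$, and $M(0)=1$, so $t\cdot z$ must be constant on $H$. This makes $z$ parallel to $(v,\theta h_1,\theta h_2)$, and so $v=\theta h_0$. Therefore $\hat y_{ad}-\theta h_0\to0$ in probability. Since $\sigma\to0$, the theorem follows. $\square$

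## Appendix B: Proof of Theorem 4

Write $\kappa=\kappa_{r+1}$ and $g=\operatorname{avg}\epsilon_{0j}e_j^\otimes$. For $t$ near $0$, integration over $u_j$ gives
$$E_{u_j}\frac{x_{0j}e^{t\cdot X_j}}{M(t\cdot\mathbf y)}=e^{t\cdot e_j}\big\{\epsilon_{0j}+h_0(\log M)'(t\cdot\mathbf y)\big\}.$$
Differentiate at $t=0$ in one coordinate from each group. This shows that the mean of $\hat g$ over $\mathbf u$ is
$$\bar g=h_0\kappa Y+g+h_0\sum_{S\ne\emptyset}\kappa_{r-|S|+1}\,f_S\otimes\mathbf y^{S^c},$$
where $\kappa_1=0$. By Lemma B1 below, $\hat y_r-y_0=h_0I_1+I_2+h_0I_3+o_P(1)$, where
$$I_1=\frac{Y^TAY}N-1,\qquad I_2=\frac{Y^TAg}{\kappa N},\qquad I_3=\sum_{S\neq\emptyset}\frac{\kappa_{r-|S|+1}}{\kappa N}\,Y^TA(f_S\otimes\mathbf y^{S^c}).$$

The matrix $A$ and the vector $g$ depend only on the noise. The vector $Y$ is independent of the noise, and $EYY^T=I$. Also, because $0\prec A\preceq I$,
$$vv^T\preceq\alpha A^{-1}\quad\Longrightarrow\quad\|Av\|^2\le v^TAv\le\alpha.\tag{9}$$

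*The term $I_1$.* The variable $\|Y\|^2/N$ has mean $1$ and variance $(1+2/m)^r-1\to0$. By Weyl's inequalities,
$$\operatorname{tr}(I-A)\le\operatorname{rank}\Gamma_2+\lambda_1\operatorname{tr}\Gamma_1 .$$
We have $\operatorname{rank}\Gamma_2\le\sum_{S\ne\emptyset}m^{r-|S|}=N\{(1+1/m)^r-1\}$. Independence of the examples gives $E\operatorname{tr}\Gamma_1\le N\tau^{2r}$. Thus the nonnegative variable $Y^T(I-A)Y/N$ has mean at most $(1+1/m)^r-1+\Delta\to0$. So $I_1\to0$ in probability.

*The term $I_2$.* By Cauchy–Schwarz, $gg^T\preceq(\operatorname{avg}\epsilon_{0j}^2)\Gamma_1$. By (9),
$$EI_2^2=\frac{E\|Ag\|^2}{\kappa^2N^2}\le\frac{\tau^2}{\lambda_1\kappa^2N^2}=\Delta\to0 .$$

*The term $I_3$.* For $v=f_S\otimes\mathbf y^{S^c}$, we have $vv^T\preceq\|\mathbf y^{S^c}\|^2\Gamma_2$. By (9),
$$E|Y^TAv|\le\lambda_2^{-1/2}E\big(\|Y\|\,\|\mathbf y^{S^c}\|\big)\le Nn^{-2r}.$$
There are fewer than $2^r$ sets $S$, and $|\kappa_s|\le C^ss!$. Hence $E|I_3|\le(Cr)^{r+1}n^{-2r}/|\kappa|\to0$.

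These bounds are uniform over $\mathcal Q(\tau)$, so it remains only to prove the lemma.

**Lemma B1.** *If $C_0$ is large enough, then $\hat y_r-Y^TA\bar g/(\kappa N)\to0$ in probability, uniformly over $\mathcal Q(\tau)$.*

*Proof.* Let $P$ be a monomial of degree at most $2r$. The $s$th Taylor coefficient of $1/M$ has modulus at most $C^s$. The polynomial $(\mathbf y\cdot\nabla)^sP$ is a sum of at most $(2r)^s$ monomials of degree at most $2r$ in $(x,\mathbf y)$, and it vanishes for $s>2r$. Each $x_{ij}$ and $y_i$ has $L^{4r+2}$ norm at most $C\tau r$. By Hölder's inequality, $P^\sharp(X_j)$ and $x_{0j}P^\sharp(X_j)$ have second moments at most $n^{Cr}$.

Given everything except $\mathbf u$, these variables are independent over $j$. There are at most $n^{Cr}$ entries in $\hat g$ and in the estimates of the $f_S$ and $\Gamma_1$. By Markov's inequality and a union bound, the following hold with probability tending to one:

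- every such entry is within $n^{Cr}d^{-1/2}$ of its conditional mean;
- all of these conditional means, and $\|Y\|$, are at most $n^{Cr}$ in modulus.

On this event, the estimate of $A^{-1}$ has operator-norm error at most $n^{Cr}d^{-1/2}$, since eventually $\lambda_1\le1$. Because $A^{-1}\succeq I$, the resolvent identity gives a bound of the same form for $\|\hat A-A\|$. The difference in the lemma is therefore $O(n^{Cr}d^{-1/2})$, with $C$ independent of $C_0$. $\square$

## Appendix C: Proof of Proposition 2

**Random cumulants.** Choose $a>0$ with $\eta/a\to0$ and $a\sqrt K\to0$. Let $W=(W_2,\dots,W_K)$, where the arrays $W_s\in(\mathbb R^K)^{\otimes s}$ have independent $N(0,1)$ entries. Put
$$T_W(t)=\sum_{s=2}^Ka^s\,W_s\cdot t^{\otimes s},\qquad t\in\mathbb C^K .$$
For $\|\zeta\|\le\eta$, define $W^\zeta_s=W_s+\kappa_s\zeta^{\otimes s}/(s!\,a^s)$. Then
$$T_{W^\zeta}(t)=T_W(t)+\sum_{s=2}^K\kappa_s(t\cdot\zeta)^s/s!.\tag{10}$$
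The squared Euclidean length of this translation is at most $\sum_{s\ge2}(C\eta/a)^{2s}\to0$. So the laws of $W$ and $W^\zeta$ are at total variation distance $o(1)$, uniformly in $\zeta$.

Call $W$ *regular* if $|W_s\cdot(v_1\otimes\dots\otimes v_s)|\le C_1^s\sqrt K$ for all $s$ and all complex unit vectors $v_1,\dots,v_s$. For a large absolute constant $C_1$, this has probability $1-o(1)$. To see this, take a $1/2$-net of the real unit sphere with at most $5^K$ points. By a union bound, the form is at most $C\sqrt{sK}$ in modulus on all $s$-tuples from the net, except with probability $e^{-sK}$. Passing to all real unit vectors costs a factor $2^s$, and passing to complex ones costs another. By the previous paragraph, $W^\zeta$ is also regular with probability $1-o(1)$.

Let $R=12\sqrt K$. For regular $W$, the polynomial $T_W$ is $\gamma$-Lipschitz on the complex ball of radius $R$, where
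$$\gamma=\sqrt K\sum_{s\ge2}s(C_1a)^sR^{s-1}=O(a^2K)\to0 .$$
In particular, $|T_W|\le\gamma R=o(\sqrt K)$ on that ball.

Let $P_W$ be the Taylor polynomial of degree $K$ of $e^{T_W}$. By Cauchy's estimate on complex lines, the homogeneous part of $e^{T_W}$ of degree $s$ is bounded by $e^{\gamma R}(\|t\|/R)^s$. Consequently,
$$|P_W(t)|\le e^{o(K)}\max(1,\|t\|/R)^K\quad\text{for all }t,\tag{11}$$
$$|P_W(t)-e^{T_W(t)}|\le e^{o(K)}2^{-K}\quad\text{for }\|t\|\le R/2.\tag{12}$$
These estimates, and those below, are uniform over regular $W$ and $\|\zeta\|\le\eta$.

**The measure.** Let $\phi$ be the density of $G\sim N(0,I_K)$, and define the real function
$$p_W(x)=\phi(x)\,EP_W(x+\mathrm iG).$$
The Hermite polynomials $H_\alpha(x)=E(x+\mathrm iG)^\alpha$ satisfy $\int e^{t\cdot x}H_\alpha(x)\phi(x)\,dx=t^\alpha e^{t\cdot t/2}$. So $p_W$ has Laplace transform $e^{t\cdot t/2}P_W(t)$, and in particular $\int p_W=1$.

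Lemma C1 below shows that, for regular $W$, the function $p_W$ is positive on the ball of radius $3\sqrt K$. Let $\nu_W$ be its normalized restriction to this ball. For irregular $W$, let $\nu_W$ be the point mass at zero.

When both $W$ and $W^\zeta$ are regular, Lemma C2 gives $\|\nu_W*F_\zeta-\nu_{W^\zeta}\|_1\le3e^{-K/2}$. Therefore
$$\big\|E(\nu_W*F_\zeta)^{\otimes d}-E\nu_{W^\zeta}^{\otimes d}\big\|_{TV}\le3de^{-K/2}+o(1)\to0 .$$
Also $\|E\nu_{W^\zeta}^{\otimes d}-E\nu_W^{\otimes d}\|_{TV}\to0$, because the laws of $W^\zeta$ and $W$ are close. This proves the proposition with $\nu=\nu_W$. We now prove the two lemmas.

**Lemma C1.** *For large $K$, if $W$ is regular and $\|x\|\le3\sqrt K$, then $p_W(x)>0$.*

*Proof.* Let $\tilde G$ be the nearest point to $G$ in the ball of radius $3\sqrt K$. The map $G\mapsto\tilde G$ is odd and $1$-Lipschitz, and $\|x+\mathrm i\tilde G\|\le R/2$. Put $V=T_W(x+\mathrm i\tilde G)$.

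We have $E\|G\|^{2K}\le(3K)^K$, so $E\|x+\mathrm iG\|^{2K}\le(12K)^K\le R^{2K}$. On the event $\{G=\tilde G\}$, use (12). On its complement, use (11), (F1) and Cauchy–Schwarz. This gives
$$|EP_W(x+\mathrm iG)-Ee^V|\le e^{o(K)}(2^{-K}+e^{-K}).\tag{13}$$

The mean $\mu=EV$ is real, because $T_W$ has real coefficients and $\tilde G$ is symmetric. The real and imaginary parts of $V$ are $\gamma$-Lipschitz in $G$, and $\gamma\to0$. So (F1) gives $E|e^{V-\mu}-1|\to0$. Hence the real number $Ee^V$ is at least $e^\mu/2\ge e^{-o(\sqrt K)}/2$, which exceeds the error in (13). $\square$

**Lemma C2.** *For large $K$, if $W$ and $W^\zeta$ are regular, then*
$$\|\nu_W-p_W\|_1\le e^{-K/2},\qquad\|\nu_{W^\zeta}-p_{W^\zeta}\|_1\le e^{-K/2},\qquad\|p_W*F_\zeta-p_{W^\zeta}\|_1\le e^{-K/2}.$$

*Proof.* Let $Z$ be a standard complex Gaussian vector in $\mathbb C^K$, so that $\|Z\|^2$ has the Gamma$(K,1)$ law. The $H_\alpha(G)$ are orthogonal with squared norms $\alpha!$, and so are the monomials $Z^\alpha$. Thus, if $g(t)=\sum_\alpha g_\alpha t^\alpha$ is entire and $E|g(Z)|^2<\infty$, then $p=\phi\sum_\alpha g_\alpha H_\alpha$ is the unique integrable function with Laplace transform $e^{t\cdot t/2}g(t)$, and
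$$\int|p|^2/\phi=E|g(Z)|^2.\tag{14}$$
This is the Bargmann isometry [19].

We have $E\|Z\|^{2K}\le(2K)^K$. So (11) and (14) give $\int p_W^2/\phi\le e^{o(K)}$. By Cauchy–Schwarz and (F1),
$$\int_{\|x\|>3\sqrt K}|p_W|\le e^{-K+o(K)}.$$
Together with $\int p_W=1$ and Lemma C1, this proves the first bound. The second is the same statement for $W^\zeta$.

For the third bound, the difference has Laplace transform $e^{t\cdot t/2}g(t)$, where
$$g(t)=P_W(t)M(t\cdot\zeta)-P_{W^\zeta}(t).$$
By (10), all Taylor coefficients of $g$ of degree at most $K$ vanish. We claim that
$$|g(t)|\le e^{o(K)}(\|t\|/R)^Ke^{C\eta^2\|t\|^2}\quad\text{for all }t .$$
For $\|t\|\ge R$, this follows from (11) and the growth bound on $M$. For $\|t\|\le R$, it then follows from the Schwarz lemma on complex lines, since $\eta R\to0$. Integrating against the Gamma law gives
$$E|g(Z)|^2\le e^{o(K)}(2K/R^2)^K(1-2C\eta^2)^{-2K}=e^{o(K)}72^{-K}.$$
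Now apply (14) and Cauchy–Schwarz. $\square$

## Appendix D: Proof of Theorem 3

### Part (a)

The classes $\mathcal Q(\tau)$ increase with $\tau$, and $\tau_*\to\infty$, so we may assume $\tau\ge1$. By passing to subsequences, we may also assume that either $n\le\log d$ throughout or $n>\log d$ throughout.

*Non-Gaussian $F$, $n\le\log d$.* Here $\tau^2/n=o(\log d)$ and $\tau=o(\log d)$. The bound in Theorem 1 is $d^{-1/2+o(1)}$.

*Non-Gaussian $F$, $n>\log d$.* Here $n\to\infty$ and $\tau=o(n)$. By Lemma E1, there is an integer $r\in[\log n,2\log n]$ with $|\kappa_{r+1}|\ge(cr)^r$. Since $m\ge n/(2r)$, eventually
$$\Delta\le\tau\{2\tau/(cn)\}^r\le ne^{-2r}\to0 .$$
Theorem 4 applies provided that $\log d\ge2C_0(\log n)^2$.

*Gaussian $F$, $n>\log d$.* Here $\tau^2=o(n)$, so Theorem 4 applies with $r=1$.

*Gaussian $F$, $n\le\log d$.* Here $\tau^4=o(n\log d)$, and hence $\tau^2=o(\log d)$. Put
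$$s_j=\frac{\mathbf y\cdot X_j}{\|\mathbf y\|^2},\qquad v=1+\frac{\tau^2}{\|\mathbf y\|^2},\qquad t=\sqrt{\frac{\log d}{8v}} .$$
Then $\tau/t\to0$ in probability. Let $w_j=e^{ts_j}/\sum_le^{ts_l}$ and $\hat y=t^{-1}\sum_jw_jx_{0j}$. We have
$$\hat y-y_0=\frac1t\sum_jw_j\epsilon_{0j}+h_0\,\frac{\operatorname{avg}e^{ts_j}(u_j-t)}{t\operatorname{avg}e^{ts_j}}.$$
The weights are independent of $\boldsymbol\epsilon_0$, so the first term has second moment at most $\tau^2/t^2$ given $\mathbf y$.

For the second term, note that $Ee^{tu_1}(u_1-t)=0$. Given everything except $\mathbf u$, the numerator is therefore an average of independent centered terms. Its second moment given $\mathbf y$ is at most $(1+t^2)e^{2t^2v}/d=(1+t^2)d^{-3/4}$. By convexity and $E(s_j^2\mid\mathbf y)\le v$,
$$\operatorname{avg}e^{ts_j}\ge e^{t\operatorname{avg}s_j}=e^{O_P(\sqrt{\log d})}.$$
Hence $\hat y$ is weakly consistent.

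### Part (b)

We construct a prior on Gaussian laws $Q\in\mathcal Q(\tau)$. Under it, the joint law of $h_0$ and the data will be within $o(1)$, in total variation, of a law under which $h_0\sim N(0,1)$ is independent of the data. This suffices. Indeed, under independence, $E\{(\hat y-h_0)^2\wedge L\}\ge E(h_0^2\wedge L)$ for every rule and every $L$. So $\liminf R^*\ge E(h_0^2\wedge L)$, and we let $L\to\infty$.

Let $K=\lceil100(n+\log d)\rceil$ and $\tau_0=\tau/3$. For a $d\times K$ matrix $B$ with rows $b_j$, consider the noise
$$\boldsymbol\epsilon_i=\tau_0B\alpha_i/\sqrt K,\qquad\alpha_i\sim N(0,I_K).$$
If every $\|b_j\|\le3\sqrt K$, then its law is a Gaussian member of $\mathcal Q(\tau)$. Let $\Lambda$ be the $(n+1)\times K$ matrix with rows $\alpha_i/\sqrt K$, and let $z=(h_0,\dots,h_n)$. The $j$th feature, observed across all $n+1$ examples, is $u_jz+\tau_0\Lambda b_j$. By (F2), the least singular value of $\Lambda$ exceeds $1/2$ with probability tending to one.

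*Non-Gaussian $F$.* Here $\tau^2/(nK)\to\infty$. Choose $\eta$ with $\eta\sqrt K\to0$ and $\eta\tau/\sqrt n\to\infty$. Draw $\nu$ as in Proposition 2, and then draw the $b_j$ independently from $\nu$.

Put $\zeta=\Lambda^T(\Lambda\Lambda^T)^{-1}z/\tau_0$. The $j$th feature equals $\tau_0\Lambda(b_j+u_j\zeta)$, and $\|\zeta\|\le\eta$ with probability tending to one. Condition on $(\Lambda,z)$ and apply Proposition 2. Replacing every $b_j+u_j\zeta$ by $b_j$ changes the joint law by $o(1)$. After this replacement the contexts are independent of $z$, as required.

*Gaussian $F$.* Here $\tau^2/\sqrt{nK}\to\infty$. Give $B$ independent $N(0,1)$ entries. By (F1), conditioning on $\max_j\|b_j\|\le3\sqrt K$ changes the joint law by $o(1)$, so we may ignore this conditioning. Given $(\Lambda,z)$, the features are independent with law $N(0,zz^T+\tau_0^2\Lambda\Lambda^T)$.

Condition on $\mathbf y$ and on the matrix $\Omega$ with rows $\alpha_1,\dots,\alpha_n$, and write $\rho=K/\tau_0^2$. The covariance above is determined by $\Omega\alpha_0+\rho h_0\mathbf y$ and $\|\alpha_0\|^2+\rho h_0^2$. Set
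$$p=(\Omega\Omega^T)^{-1/2}\Omega\alpha_0,\qquad\chi=\|\alpha_0\|^2-\|p\|^2,\qquad\beta=\rho h_0(\Omega\Omega^T)^{-1/2}\mathbf y .$$
Then $p\sim N(0,I_n)$ and $\chi\sim\chi^2_{K-n}$ are independent of each other and of $h_0$. The covariance is a fixed function of the pair
$$\big(p+\beta,\ \ \chi+\rho h_0^2-2\beta\cdot p-\|\beta\|^2\big).\tag{15}$$
We have $\|\beta\|=O_P(\sqrt{nK}/\tau^2)=o_P(1)$. The translation of $\chi$ in (15) does not depend on $\chi$, and it is $o_P(\sqrt K)$.

The density of $\chi$ is unimodal with maximum $O(K^{-1/2})$. So translating it by $s$ moves it by $O(|s|/\sqrt K)$ in total variation. We may therefore remove first the translation of $\chi$ and then that of $p$, at a total cost of $o(1)$. The pair (15) becomes $(p,\chi)$, and the data become independent of $h_0$. $\square$

## Appendix E: Proof of Proposition 1 and an additional lemma

*Proof of Proposition 1.* We may assume that $k=\lfloor\tau^2\rfloor\ge n$. Let $V$ be a $d\times k$ matrix of independent random signs, and let $\boldsymbol\epsilon_i=V\alpha_i$ with $\alpha_i\sim N(0,I_k)$. For every $V$, this noise law belongs to $\mathcal Q(\tau)$.

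Put $U=(\mathbf u,V)$ and $\Gamma=U^TU/d$. Let $\mathcal S\subseteq\mathbb R^{k+1}$ be the span of the vectors $(h_i,\alpha_i)$ for $1\le i\le n$. A rule of the stated form equals $v\cdot(h_0,\alpha_0)$ for some $v\in\Gamma\mathcal S$ that is independent of the new example. Its conditional risk is at least the squared distance from $(1,0,\dots,0)$ to $\Gamma\mathcal S$.

By (F3), replacing $\Gamma\mathcal S$ by $\mathcal S$ changes the mean of this bounded quantity by $o(1)$. The subspace $\mathcal S$ is uniformly distributed and has dimension $n$, so the mean squared distance to it is $1-n/(k+1)\ge1-n/\tau^2$. $\square$

**Lemma E1.** *If $F$ is non-Gaussian, then $M$ has a complex zero. Moreover, there are constants $p$ and $c>0$ such that any $p$ consecutive, sufficiently large integers include an $r$ with $|\kappa_{r+1}|\ge(cr)^r$.*

*Proof.* The entire function $M$ has order at most $2$. By Hadamard's factorization theorem,
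$$M(t)=e^{P(t)}\prod_l(1-t/t_l)\exp\{t/t_l+t^2/(2t_l^2)\},$$
where $P$ is a polynomial of degree at most $2$ and $\sum_l|t_l|^{-3}<\infty$. If there were no zeros, $F$ would be Gaussian. Taking logarithms gives $\kappa_s=-(s-1)!\sum_lt_l^{-s}$ for $s\ge3$.

Let $\rho$ be the least modulus of a zero. Write the distinct zeros of this modulus as $\rho/\omega_1,\dots,\rho/\omega_p$, with multiplicities $q_1,\dots,q_p$. By dominated convergence,
$$\rho^s\sum_lt_l^{-s}=\sum_{l=1}^pq_l\omega_l^s+o(1)\qquad\text{as }s\to\infty .$$
The vector formed by $p$ consecutive values of the finite sum is a fixed invertible Vandermonde matrix applied to $(q_l\omega_l^s)_{l\le p}$. The norm of this last vector does not depend on $s$. So one of every $p$ consecutive values is bounded away from zero. For the corresponding index $s=r+1$, we get $|\kappa_{r+1}|\ge c\,r!\,\rho^{-r-1}$, and the bound $r!\ge(r/e)^r$ completes the proof. $\square$
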